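# Exact Minimax Regret: Superlinear Movement Costs, Linear Memory, and Online Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unconstrained online convex optimization (OCO) in which the learner pays for moving, the losses depend on earlier decisions through a linear map, and feedback is delayed. The movement cost may be time-varying, superlinear, and of unbounded memory, as market impact is. Our main result determines the minimax regret of every such instance at every horizon. It is the value of a convex program built from the cost of executing a single move. The formula is exact in high dimension and tight up to a squared logarithm in every dimension. A parameter-free algorithm matches it for all comparators at once, up to one logarithm. We derive dynamic regret bounds for superlinear movement costs and tight rates for transient market impact. For online control of any known linear system, we show that the classical bounds of gradient descent and Hedge hold with the Euclidean norm replaced by the norm of the linear quadratic regulator (LQR). Under a budget on the squared Lipschitz constants, the first of these bounds is exactly minimax for every system.

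## 1 Introduction

In OCO with $G$-Lipschitz losses and comparators of norm at most $M$, the minimax regret over $T$ rounds is exactly $GM\sqrt T$ in high dimension (Abernethy et al., 2008; McMahan & Orabona, 2014). This assumes that a decision affects only its own round. In trading and control, decisions are costly to change and their effects persist. Qiu et al. (2026) showed that delays and memory both reduce to time-varying movement costs $\lambda_t\|w_t-w_{t-1}\|$, and they gave parameter-free dynamic regret bounds for all three problems.

Their analysis, like most in this area, keeps the iterates slow and charges each step through a Lipschitz bound. This approach has two limits. First, it does not tell us how hard a *given* cost or a *given* dynamical system is, because the matching lower bounds concern particular instances. Second, the costs in the motivating applications are not Lipschitz on an unbounded domain. Control effort is quadratic, and the cost of market impact is superlinear and decays so slowly that its memory is not summable (Gatheral, 2010). We therefore ask:

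*What is the optimal regret for a given movement cost and a given memory, and can it be attained without knowing the comparator?*

**Contributions.** We answer the first question with an identity. For every instance of the model in Section 2, the minimax regret in high dimension is
$$\mathcal V(M)=\inf_\omega\Big\{a(\omega)+\tfrac{M^2}{2}\kappa(\omega)\Big\}.$$
Here $\omega$ is a vector of step sizes and $a(\omega)$ is an explicit price for them. The quantity $\kappa(\omega)$ is the cost of one optimally executed move, started at the worst time. Thus the adversarial game reduces to a family of deterministic least-squares problems. The formula remains tight up to a squared logarithm even in dimension one (Theorem 3.1).

For the second question, we give one algorithm whose regret against every comparator $u$ is $\mathcal O(\mathcal V(\epsilon)+\mathcal V(\|u\|)\log(2+\|u\|/\epsilon))$. The logarithm disappears on any part of $\mathcal V$ that grows like a power greater than one (Theorem 4.1).

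We give three applications.

- For the cost $\sum_t\lambda_t\|w_t-w_{t-1}\|^p$ with $p\in[1,2]$, we obtain parameter-free dynamic regret bounds. The case $p=1$ gives the worst-case rate of Qiu et al. (2026), up to logarithms.
- For market impact of strength $\lambda$ that decays with exponent $\beta\in(0,1)$, the minimax rate is $GM\sqrt T\,(1+\lambda M/(G\sqrt T))^{1/(1+2\beta)}$, capped at $GMT$.
- For online control with adversarial disturbances and costs, we obtain regret $rG\sqrt T$, where $r$ is the radius of the policy class in the LQR norm. There is no separate factor for a mixing time or a memory length, and no logarithm.

### 1.1 Related works

**OCO with movement costs.** Zhang et al. (2022) obtained comparator-adaptive regret for a fixed linear cost, and Zhao et al. (2023) studied dynamic regret on bounded domains. The closest work is Qiu et al. (2026), which Jacobsen et al. (2026) extend to strongly adaptive regret. Those two papers learn each $\lambda_t$ only one round ahead and adapt to the observed gradients. We assume that the instance is known in advance, and we treat a much larger class of costs exactly.

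**Memory and delays.** The reduction from memory to slow movement is due to Anava et al. (2015). Kumar et al. (2023) treat unbounded memory and give worst-case lower bounds. Weinberger & Ordentlich (2002) settled the rate for constant delays. Ryabchenko et al. (2026) also reduce delays to a penalty on movement.

**Online control.** Agarwal et al. (2019) obtained $\widetilde{\mathcal O}(\sqrt T)$ regret through OCO with memory, with polynomial dependence on stability parameters. Foster & Simchowitz (2020) use LQR value functions to get logarithmic regret for known quadratic costs. Xu (2026) competes with general policies by tracking a mixture of their counterfactual trajectories, and charges the base learner a recovery cost for each move. We also track such a mixture, but choose it differently and never add up recovery costs.

**Techniques.** Planning against a worst-case estimate is the certainty-equivalence principle of risk-sensitive and $H^\infty$ control (Whittle, 1981; Başar & Bernhard, 1995). Hassibi et al. (1996) connected $H^\infty$ theory to gradient descent. Our single-move problem is a mean–variance execution problem in the sense of Almgren & Chriss (2001). We also use half-quadratic representations (Geman & Reynolds, 1992), orthogonal adversaries (Abernethy et al., 2008), reward doubling (McMahan & Streeter, 2012), and dictionaries for dynamic comparators (Zhang et al., 2023; Jacobsen & Orabona, 2024).

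## 2 Problem Setting

At each round $t\in[T]$, the learner chooses $w_t\in\mathbb R^n$. We write $w\in\mathbb R^{T\times n}$ for the matrix with rows $w_t$, and set $w_0=0$. An *instance*, known to the learner, has four parts.

1. **Memory.** Each $Z_t$ is a matrix with $T$ columns, of which the last $T-t$ are zero. The loss of round $t$ is $f_t(Z_tw)$, where the adversary chooses a convex $G$-Lipschitz function $f_t$. The memoryless case is $Z_tw=w_t$.
2. **Delays.** A subgradient $g_t\in\partial f_t(Z_tw)$ is revealed at the end of round $t+d_t\le T$. Let $o_t=\{s:s+d_s<t\}$ be the set of rounds observed before round $t$.
3. **Movement cost.** For arbitrary matrices $D_j$ with $T$ columns, the learner pays
$$C(w)=\sum_{j=1}^J\lambda_j\|D_jw\|^{p_j},\qquad \lambda_j>0,\quad p_j\in[1,2].$$
4. **Comparators.** A dictionary $\Phi\in\mathbb R^{T\times N}$ defines the norm $\|u\|_\Phi=\min\{\|\theta\|:\theta\in\mathbb R^{N\times n},\ \Phi\theta=u\}$. Static regret corresponds to the all-ones column $\Phi=\mathbf 1$.

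The regret against a comparator sequence $u$ is
$$R_T(u)=\sum_{t=1}^T\big(f_t(Z_tw)-f_t(Z_tu)\big)+C(w).$$
As in Qiu et al. (2026), only the learner pays for movement. Their cost is the case $D_tw=w_t-w_{t-1}$, $p_t=1$. The model also contains penalties on higher differences and every cost $\sum_{s,t}A_{st}\langle w_s,w_t\rangle$ with $A\succeq0$.

**Goal.** Let $V_n(M)$ be the infimum, over deterministic learners in dimension $n$, of the worst-case regret against $\|u\|_\Phi\le M$. We want to compute $V_n(M)$ and to match it without knowing $M$.

**Other notation.** Unmarked norms are Euclidean, or Frobenius for matrices. We write $\operatorname{dir}(x)=x/\|x\|$, with $\operatorname{dir}(0)=0$, and $x_+=\max\{x,0\}$. We exclude the trivial case in which $Z_t\Phi=0$ for all $t$.

## 3 The Minimax Regret of Every Instance

Each cost term is an infimum of quadratics. For $x\ge0$,
$$Gx=\inf_{\eta>0}\Big\{\frac{x^2}{2\eta}+\frac{G^2\eta}2\Big\},\qquad \lambda_jx^{p_j}=\inf_{\rho\in I_j}\Big\{\frac{x^2}{2\rho}+a_j(\rho)\Big\}.\tag{1}$$
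If $p_j<2$, then $I_j=(0,\infty)$ and $a_j(\rho)=\lambda_j(1-\frac{p_j}2)(\lambda_jp_j\rho)^{p_j/(2-p_j)}$. If $p_j=2$, then $I_j=(0,\frac1{2\lambda_j}]$ and $a_j=0$. In both cases $a_j$ is convex.

We call $\omega=(\eta,\rho)\in(0,\infty)^T\times\prod_jI_j$ a *weight vector*. Its price is
$$a(\omega)=\frac{G^2}2\sum_s\eta_s+\sum_ja_j(\rho_j).$$
For a scalar target sequence $v\in\mathbb R^T$, define the *execution cost*
$$E_t(v;\omega)=\min_{\substack{h\in\mathbb R^T\\ h_1=\dots=h_t=0}}\Big\{\sum_{s\notin o_t}\frac{\|Z_s(h-v)\|^2}{\eta_s}+\sum_j\frac{\|D_jh\|^2}{\rho_j}\Big\}.$$
This is the cost of staying at zero through round $t$ and then catching up with a known target. It is a positive semidefinite quadratic form in $v$. It is also convex in $\omega$, because the objective is jointly convex in $(h,\omega)$. Finally, let
$$\kappa(\omega)=\max_{t\in[T]}\max_{\|x\|\le1}E_t(\Phi x;\omega),\qquad \mathcal V(M)=\inf_\omega\Big\{a(\omega)+\frac{M^2}2\kappa(\omega)\Big\}.$$

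**Theorem 3.1.** *For every instance and every $M>0$, the following hold.*

*(a) $V_n(M)\le\mathcal V(M)$ for all $n$.*

*(b) $V_n(M)=\mathcal V(M)$ for all $n\ge NT$.*

*(c) $V_n(M)\ge\mathcal V(M)/(4\Lambda^4)$ for all $n$, even with linear losses, where $\Lambda=1+\sqrt{2\log(4(T+J+1))}$.*

Both lower bounds draw the losses from a fixed distribution, and they hold even if the whole function $f_t$ is revealed in place of $g_t$. They are proved in Appendix A.

We describe the algorithm in a form that also covers control. Let $e_s(w,\theta)$ be affine maps such that $e_s$ does not depend on $w_{s+1},\dots,w_T$. Let $Q$ be a positive semidefinite quadratic form. For Theorem 3.1 we take
$$e_s(w,\theta)=Z_s(w-\Phi\theta),\qquad Q(w)=\sum_j\frac{\|D_jw\|^2}{2\rho_j}.$$
Define
$$\mathcal J_t(w,\theta)=\sum_{s\in o_t}\Big(\langle g_s,e_s(w,\theta)\rangle-\frac{\eta_s}2\|g_s\|^2\Big)+\sum_{s\notin o_t}\frac{\|e_s(w,\theta)\|^2}{2\eta_s}+Q(w).$$
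With the earlier decisions fixed at the values played, set
$$F_t(\theta)=\min_{w_t,\dots,w_T}\mathcal J_t(w,\theta),\qquad F_t^+(\theta)=\min_{w_{t+1},\dots,w_T}\mathcal J_t(w,\theta).$$
Up to $a(\omega)$, the value $F_t(\theta)$ bounds the final regret against $\theta$ if we were told $\theta$ now. The value $F_t^+(\theta)$ does the same if we are told one round later.

> **Algorithm 1: Plan for the Worst Comparator**
>
> **Input:** weights $\omega$, a convex set $\Theta$, a regularizer $\psi:\Theta\to\mathbb R$.
>
> **For** $t=1,\dots,T$:
> 1. Choose $\theta_t\in\arg\max_{\theta\in\Theta}\{F_t(\theta)-\psi(\theta)\}$.
> 2. Find the least-norm plan $(w_t,\dots,w_T)$ minimizing $\mathcal J_t(\cdot,\theta_t)$, and play its first step $w_t$.
> 3. Receive $g_s$ for $s\in o_{t+1}\setminus o_t$.

The next lemma shows that if $\psi$ is curved enough, being told $\theta$ one round later costs nothing.

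**Lemma 3.2.** *Suppose that each $\theta_t$ exists and each $F_t^+-\psi$ is concave on $\Theta$. Then, for any feedback and all $\theta\in\Theta$,*
$$\sum_s\langle g_s,e_s(w,\theta)\rangle+Q(w)\le\sum_s\frac{\eta_s}2\|g_s\|^2+\psi(\theta)+\max_\Theta(F_1-\psi).$$

*Proof.* The minimizations defining $F_t$ and $F_t^+$ are least-squares problems, so both functions are quadratic polynomials in $\theta$. The difference $F_t^+-F_t$ is nonnegative, and it vanishes at $\theta_t$ by the choice of $w_t$. It is therefore at most $c\|\theta-\theta_t\|^2$ for some finite $c$.

Let $H=F_t^+-\psi$. Since $\theta_t$ maximizes $F_t-\psi$, we have $H(\theta)\le H(\theta_t)+c\|\theta-\theta_t\|^2$ on $\Theta$. For $\alpha\in(0,1)$, concavity gives
$$\alpha\big(H(\theta)-H(\theta_t)\big)\le H(\theta_t+\alpha(\theta-\theta_t))-H(\theta_t)\le c\alpha^2\|\theta-\theta_t\|^2.$$
Dividing by $\alpha$ and letting $\alpha\to0$ shows that $\max_\Theta(F_t^+-\psi)=\max_\Theta(F_t-\psi)$.

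Next, the inequality $\langle g,e\rangle-\frac\eta2\|g\|^2\le\frac1{2\eta}\|e\|^2$ gives $\mathcal J_{t+1}\le\mathcal J_t$, and hence $F_{t+1}\le F_t^+$. By induction, $F_{T+1}-\psi\le\max_\Theta(F_1-\psi)$ on $\Theta$. This is the claim, since $o_{T+1}=[T]$. ∎

*Proof of Theorem 3.1(a).* Fix $\omega$ and $\kappa>\kappa(\omega)$. Take $\Theta=\mathbb R^{N\times n}$ and $\psi(\theta)=\frac\kappa2\|\theta\|^2$.

The least-squares residual in $F_t^+$ is linear in $(w_1,\dots,w_t,\theta)$. So the quadratic part of $F_t^+$ is found by setting $w_1=\dots=w_t=0$. It splits over the columns $\theta^{(i)}$ of $\theta$ and equals
$$\tfrac12\sum_iE_t(\Phi\theta^{(i)};\omega)\le\tfrac12\kappa(\omega)\|\theta\|^2.$$
Thus $F_t^+-\psi$ is strongly concave for any choice of $w_t$. As $F_t\le F_t^+$, the maximizer $\theta_t$ exists. Choosing $w_1=0$ in the definition of $F_1$ shows that $F_1\le\psi$. By Lemma 3.2 and (1), for any feedback with $\|g_s\|\le G$,
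$$\sum_s\langle g_s,Z_s(w-u)\rangle+C(w)\le a(\omega)+\frac\kappa2\|u\|_\Phi^2.\tag{2}$$
By convexity, the left side is at least $R_T(u)$. It remains to take the infimum over $\kappa$ and $\omega$. ∎

In this case the algorithm is linear in the gradients. Each round solves two linear systems, whose matrices are the same for all $n$ coordinates. For static regret with no memory, delay, or movement cost, we have $E_t(\mathbf 1;\omega)=1/\eta_t$. We then recover gradient descent and the value $GM\sqrt T$.

**Remark 3.3.** The formula also gives sharp constants where only rates were known, such as the $\Theta(m\sqrt T)$ rate for memory $m$ (Kumar et al., 2023). Let $Z_tw$ stack the last $m$ decisions, with $\Phi=\mathbf 1$, $C=0$, no delays, and $T\ge2m$. Then $E_t(\mathbf 1;\omega)=\sum_{i=0}^{m-1}(m-i)/\eta_{t+i}$ for $m\le t\le T-m+1$. Let $b=m(m+1)/2$. Averaging over these $t$ and using the AM–HM inequality gives $\kappa(\omega)\ge b(T-2m+2)/\sum_s\eta_s$. Constant weights give $\kappa(\omega)\le b/\eta$. Hence
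$$GM\sqrt{b(T-2m+2)}\le\mathcal V(M)\le GM\sqrt{bT}.$$

## 4 Adaptivity to the Comparator

The best weights depend on $M$. Restarting with a larger guess does not work directly, because abandoning a position has a cost and its effects may last until round $T$.

We instead let each abandoned learner close its own position. While it is active, it sees true gradients scaled down by a constant. After it retires, it sees full-size artificial gradients that push it toward zero. Its own regret bound then shows that closing the position uses only a small part of its profit.

Let $M_k=2^k\epsilon$ and $v_k=2\mathcal V(M_k)$. Let $\mathcal A_k$ be Algorithm 1 tuned so that the right side of (2) is at most $v_k$ whenever $\|u\|_\Phi\le M_k$. We write $w^k$ for its decisions. It outputs zero as long as all its feedback has been zero.

> **Algorithm 2: Reward Doubling with Liquidation**
>
> **Input:** $\epsilon>0$. **Initialize:** $c=300$, active index $k=0$, and $W_j=0$ for all $j$.
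>
> **For** $t=1,\dots,T$:
> 1. Play $w_t=\sum_{j\le k}w_t^j$.
> 2. For each $s\in o_{t+1}\setminus o_t$:
>    - send $g_s/c$ to $\mathcal A_k$, and subtract $\langle g_s,Z_sw^k\rangle/c$ from $W_k$;
>    - send $G\operatorname{dir}(Z_sw^j)$ to each retired $\mathcal A_j$ with $j<k$, and $0$ to each $\mathcal A_j$ with $j>k$.
> 3. If $W_k\ge8v_k$, increase $k$ by one.

**Theorem 4.1.** *For every instance and every comparator $u$, Algorithm 2 guarantees*
$$R_T(u)=\mathcal O\Big(\mathcal V(\epsilon)+\|u\|_\Phi\!\!\sum_{k:\,M_k\le40\|u\|_\Phi}\!\!\frac{\mathcal V(M_k)}{M_k}\Big)=\mathcal O\Big(\mathcal V(\epsilon)+\mathcal V(\|u\|_\Phi)\log\Big(2+\frac{\|u\|_\Phi}\epsilon\Big)\Big),$$
*with universal constants. If $\mathcal V(M)\le\alpha_1M+\alpha_2M^q$ for all $M$, where $q\in(1,2]$, then*
$$R_T(u)=\mathcal O\Big(\mathcal V(\epsilon)+\alpha_1\|u\|_\Phi\log\Big(2+\frac{\|u\|_\Phi}\epsilon\Big)+\frac{\alpha_2\|u\|_\Phi^q}{q-1}\Big).$$

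The proof is in Appendix B. Some logarithmic factor is unavoidable even in standard OCO (McMahan & Streeter, 2012). There the optimal factor is the square root of ours.

## 5 Applications

### 5.1 Dynamic Regret with Superlinear Movement Costs

Let $Z_tw=w_t$ and $C(w)=\sum_t\lambda_t\|w_t-w_{t-1}\|^{p_t}$, with $\lambda_t\ge0$ and arbitrary delays. Write $\mathcal V_{\rm st}$ for the value of this instance with $\Phi=\mathbf 1$. For a comparator sequence $u$, let $M=\max_t\|u_t\|$ and $P_T=\sum_{t\ge2}\|u_t-u_{t-1}\|$.

**Theorem 5.1.** *Algorithm 2, with the indicators of the dyadic intervals as its dictionary, guarantees for every $u$ that*
$$R_T(u)=\widetilde{\mathcal O}\Big(\mathcal V_{\rm st}(\epsilon)+\mathcal V_{\rm st}\big(\sqrt{M^2+MP_T}\big)\Big).$$
*Without delays and with $p_t=p$, the second term is at most a constant times*
$$G\sqrt{(M^2+MP_T)T}+\Big(\sum_t\lambda_t\Big)^{\frac1{p+1}}\big(G(M^2+MP_T)\big)^{\frac p{p+1}}.$$

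The proof is in Appendix C.1. The exponent $p=3/2$ corresponds to the square-root law of market impact, and $p=2$ to quadratic control effort.

### 5.2 Transient Market Impact

Consider static regret with $Z_tw=w_t$, no delays, and
$$C(w)=\sum_{s,t}K(|s-t|)\,\langle w_s-w_{s-1},\,w_t-w_{t-1}\rangle.$$
We assume that $K$ is nonnegative, nonincreasing, and convex on $\{0,\dots,T-1\}$. This makes $C$ positive semidefinite. Define
$$\mathcal U(K)=\min\Big\{GMT,\ \min_{b\in[T]}\Big(GM\sqrt{bT}+\frac{M^2}b\sum_{i=0}^{b-1}K(i)\Big)\Big\}.$$

**Theorem 5.2.** *Let $K'=K-K(T-1)$. Then $\mathcal U(K')/81\le\mathcal V(M)\le2\,\mathcal U(K)$. In particular, for $K(i)=\lambda(1+i)^{-\beta}$ with $0<\beta<1$,*
$$\mathcal V(M)=\Theta_\beta\Big(\min\Big\{GMT,\ GM\sqrt T\Big(1+\frac{\lambda M}{G\sqrt T}\Big)^{\frac1{1+2\beta}}\Big\}\Big).$$

The proof is in Appendix C.2. The two terms in $\mathcal U$ are the regret under a delay of $b$ rounds and the impact of *one* trade of size $M$ spread over $b$ rounds. The learner may trade in every round, yet its regret contains that impact only once. For power-law kernels, Theorem 4.1 attains the impact-dependent term without knowing $M$ and without a logarithm.

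### 5.3 Online Control

Consider the system $x_{t+1}=A_tx_t+B_tw_t+\xi_t$ with known matrices. The disturbance sequence is chosen adversarially from an arbitrary given set. The learner observes $x_t$, chooses $w_t$, pays $f_t(z_t)$ for $z_t=(x_t,w_t)$, and receives $g_t\in\partial f_t(z_t)$. Each $f_t$ is convex and $G_t$-Lipschitz, and the adversary must keep $\sum_tG_t^2\le\Gamma^2$. This includes $G$-Lipschitz costs, with $\Gamma=G\sqrt T$.

A policy $\theta\in\mathbb R^N$ has a counterfactual trajectory $z_t^\theta$ under the same initial state and disturbances. We assume that $z_t^\theta$ is affine in $\theta$ and computable from $\xi_1,\dots,\xi_{t-1}$. This covers the disturbance-action policies of Agarwal et al. (2019). It also covers mixtures of the trajectories of $N$ arbitrary causal policies. The regret is $\sum_t(f_t(z_t)-f_t(z_t^\theta))$.

Define the *LQR norm* by
$$\|z\|_t^2=\min\Big\{\sum_{s=t}^T\|y_s\|^2:\ y_t=z,\ (y_s)_{s\ge t}\text{ is a disturbance-free state–input trajectory}\Big\}.$$
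This is the $Q$-function of the regulator with identity costs, and the Riccati recursion computes it. With constant weights $\eta$, Algorithm 1 becomes
$$\begin{aligned}\theta_t&\in\arg\min_{\theta\in\Theta}\Big\{\sum_{s<t}\langle g_s,z_s^\theta\rangle+\psi(\theta)-\frac1{2\eta}\min_w\|(x_t,w)-z_t^\theta\|_t^2\Big\},\\ w_t&=\arg\min_w\|(x_t,w)-z_t^{\theta_t}\|_t.\end{aligned}\tag{3}$$
This is follow-the-regularized-leader with LQR tracking and one extra term. That term is negative, so it favors policies that are far from the current state.

**Theorem 5.3.** *The following hold for every system, in every dimension.*

*(a) Let $\Theta$ be the Euclidean unit ball. Let $r\in(0,\infty)$ be the supremum of $\|z_t^\theta-z_t^0\|_t$ over rounds, disturbance sequences, and $\theta\in\Theta$. Then the minimax regret is exactly $r\Gamma$, and (3) attains it.*

*(b) If $N\ge2$ policies always satisfy $\|z_t^i-z_t^j\|_t\le\Delta$, then (3) on the simplex has regret at most $\Delta\Gamma\sqrt{(\log N)/2}$ against each of them.*

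The proof, including the choices of $\psi$ and $\eta$, is in Appendix C.3. The lower bound in (a) lets the adversary distribute its budget $\Gamma^2$ unevenly over time.

Suppose the system is time-invariant and some linear controller makes the state decay like $(1-\gamma)^t$. Then $\|z\|_t=\mathcal O(\gamma^{-1/2})\|z\|$, with a constant depending on the matrix norms and the decay prefactor.

The LQR radius can be much smaller than this bound. Take $x_{t+1}=(1-\gamma)x_t+\gamma^{3/2}w_t+\xi_t$ with constant inputs $|\theta|\le1$ as the policies. Their states differ from that of the zero policy by at most $\sqrt\gamma$, and continuing with zero input shows that $r^2\le3$. So the regret is at most $G\sqrt{3T}$ for every $\gamma\in(0,1)$. The Lipschitz reduction from memory instead charges movement at the rate $G\sum_{i\ge1}i\gamma^{3/2}(1-\gamma)^{i-1}=G\gamma^{-1/2}$. It gives a bound of order $G\gamma^{-1/4}\sqrt T$.

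## 6 Conclusion

For every known instance with movement costs, linear memory, and delays, we reduced the minimax regret to a convex program about a single move. The same argument gives parameter-free guarantees for superlinear costs and an exact minimax theorem for online control. Three questions remain open: the exact value in low dimension, the best logarithmic factor for each instance in Theorem 4.1, and the price of learning a general cost $C$ online.

## References

- Abernethy, J., Bartlett, P., Rakhlin, A., Tewari, A. Optimal strategies and minimax lower bounds for online convex games. *COLT*, 2008.
- Agarwal, N., Bullins, B., Hazan, E., Kakade, S., Singh, K. Online control with adversarial disturbances. *ICML*, 2019.
- Almgren, R., Chriss, N. Optimal execution of portfolio transactions. *Journal of Risk*, 2001.
- Anava, O., Hazan, E., Mannor, S. Online learning for adversaries with memory: price of past mistakes. *NeurIPS*, 2015.
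- Başar, T., Bernhard, P. *$H^\infty$-Optimal Control and Related Minimax Design Problems*. Birkhäuser, 1995.
- Fan, K. Minimax theorems. *PNAS*, 1953.
- Foster, D., Simchowitz, M. Logarithmic regret for adversarial online control. *ICML*, 2020.
- Gatheral, J. No-dynamic-arbitrage and market impact. *Quantitative Finance*, 2010.
- Geman, D., Reynolds, G. Constrained restoration and the recovery of discontinuities. *IEEE TPAMI*, 1992.
- Hassibi, B., Sayed, A., Kailath, T. $H^\infty$ optimality of the LMS algorithm. *IEEE Trans. Signal Processing*, 1996.
- Jacobsen, A., Esposito, E., Qiu, H., Zhang, M. Strongly adaptive online learning with time-varying movement costs. arXiv:2610.32740, 2026.
- Jacobsen, A., Orabona, F. An equivalence between static and dynamic regret minimization. *NeurIPS*, 2024.
- Kumar, R., Dean, S., Kleinberg, R. Online convex optimization with unbounded memory. *NeurIPS*, 2023.
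- McMahan, H. B., Orabona, F. Unconstrained online linear learning in Hilbert spaces. *COLT*, 2014.
- McMahan, H. B., Streeter, M. No-regret algorithms for unconstrained online convex optimization. *NeurIPS*, 2012.
- Pinelis, I. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.
- Qiu, H., Jacobsen, A., Esposito, E., Zhang, M. Parameter-free dynamic regret: time-varying movement costs, delayed feedback, and memory. *ICML*, 2026. arXiv:2602.06902.
- Ryabchenko, A., Attias, I., Roy, D. A reduction from delayed to immediate feedback for online convex optimization with improved guarantees. arXiv:2602.02634, 2026.
- Weinberger, M., Ordentlich, E. On delayed prediction of individual sequences. *IEEE Trans. Information Theory*, 2002.
- Whittle, P. Risk-sensitive linear/quadratic/Gaussian control. *Advances in Applied Probability*, 1981.
- Xu, Y. Online control via counterfactual tracking. arXiv:2607.13029, 2026.
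- Zhang, Z., Cutkosky, A., Paschalidis, I. Optimal comparator adaptive online learning with switching cost. *NeurIPS*, 2022.
- Zhang, Z., Cutkosky, A., Paschalidis, I. Unconstrained dynamic regret via sparse coding. *NeurIPS*, 2023.
- Zhao, P., Yan, Y.-H., Wang, Y.-X., Zhou, Z.-H. Non-stationary online learning with memory and non-stochastic control. *JMLR*, 2023.

## A Omitted Details from Section 3

Both lower bounds rest on a dual form of $\mathcal V$. It splits the comparator into pieces $x_i$ that are released at times $\tau_i$.

**Lemma A.1.** *There exist $x_1,\dots,x_{NT}\in\mathbb R^N$ with $\sum_i\|x_i\|^2\le M^2$, and times $\tau_1\le\dots\le\tau_{NT}$ in $[T]$, with the following property. Whenever each $h^i\in\mathbb R^T$ vanishes on its first $\tau_i$ coordinates,*
$$\Psi(h):=G\sum_s\Big(\sum_{i:\,\tau_i\le s+d_s}\|Z_s(h^i-\Phi x_i)\|^2\Big)^{1/2}+\sum_j\lambda_j\Big(\sum_i\|D_jh^i\|^2\Big)^{p_j/2}\ge\mathcal V(M).$$

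*Proof.* Let $E_t^\omega$ be the matrix of the form $x\mapsto E_t(\Phi x;\omega)$. Let $\mathcal S$ be the compact convex set of tuples $S=(S_1,\dots,S_T)$ of positive semidefinite $N\times N$ matrices with $\sum_t\operatorname{tr}S_t\le M^2$. Define
$$\mathcal L(\omega,S)=a(\omega)+\tfrac12\sum_t\operatorname{tr}(S_tE_t^\omega),$$
so that $\mathcal V(M)=\inf_\omega\max_{S\in\mathcal S}\mathcal L(\omega,S)$.

The minimax theorem (Fan, 1953) allows the two operations to be exchanged when the function is convex in the minimized variable, and concave and continuous in the maximized one, which ranges over a compact convex set. These conditions hold here. So some $S$ satisfies $\mathcal L(\omega,S)\ge\mathcal V(M)$ for all $\omega$.

Write each $S_t$ as a sum of $N$ matrices $x_ix_i^\top$, and set $\tau_i=t$ for those indices. The condition $\tau_i\le s+d_s$ is the same as $s\notin o_{\tau_i}$. Applying (1) to every term of $\Psi$ therefore gives
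$$\Psi(h)=\inf_\omega\Big\{a(\omega)+\frac12\sum_i\Big(\sum_{s\notin o_{\tau_i}}\frac{\|Z_s(h^i-\Phi x_i)\|^2}{\eta_s}+\sum_j\frac{\|D_jh^i\|^2}{\rho_j}\Big)\Big\}\ge\inf_\omega\mathcal L(\omega,S).\qquad∎$$

In the next two proofs, $\sigma_1,\dots,\sigma_{NT}$ are independent uniform signs.

*Proof of Theorem 3.1(b).* Let column $i$ of $\theta$ be $\sigma_ix_i$ for $i\le NT$, and let any other columns be zero. Then $u=\Phi\theta$ satisfies $\|u\|_\Phi\le M$. Let $\Pi_s$ keep the columns with $\tau_i\le s+d_s$ and erase the others. Define
$$f_s(z)=G\|\Pi_s(z-Z_su)\|.$$
This function is convex and $G$-Lipschitz, and $f_s(Z_su)=0$.

The losses revealed before round $t$ involve only signs with $\tau_i<t$. Hence $w_t$ is independent of $\sigma_i$ for $t\le\tau_i$. Let $w^{(i)}$ be column $i$ of $w$, and set $h^i=\mathbb E[\sigma_iw^{(i)}]$. Then $h^i$ vanishes on its first $\tau_i$ coordinates.

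Changing the signs of columns preserves Frobenius norms, and dropping columns does not increase them. So $R_T(u)\ge\Psi((\sigma_iw^{(i)})_i)$. Since $\Psi$ is convex, Jensen's inequality and Lemma A.1 give $\mathbb ER_T(u)\ge\Psi(h)\ge\mathcal V(M)$. ∎

*Proof of Theorem 3.1(c).* The adversary can use a single coordinate, so we may take $n=1$.

**A dual certificate.** For $y\ge0$, let $\varphi_j(y)=\sup_{x\ge0}(xy-\lambda_jx^{p_j})$. If $p_j>1$, this is a multiple of $y^{p_j/(p_j-1)}$. If $p_j=1$, it is zero on $[0,\lambda_j]$ and infinite beyond. In both cases $\varphi_j$ is nondecreasing, and $\varphi_j(\alpha y)\le\alpha^2\varphi_j(y)$ for $\alpha\in(0,1]$.

Lemma A.1 bounds from below the infimum of a finite convex function over a subspace. Fenchel duality therefore gives vectors $\gamma_s^i$ and $y_j^i$ with three properties:

1. $\sum_i\|\gamma_s^i\|^2\le G^2$, and $\gamma_s^i=0$ when $\tau_i>s+d_s$.
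2. The vector $b^i=\sum_sZ_s^\top\gamma_s^i+\sum_jD_j^\top y_j^i$ is supported on the first $\tau_i$ coordinates.
3. With $\alpha_i=-\sum_s\langle\gamma_s^i,Z_s\Phi x_i\rangle$ and $\|y_j\|^2=\sum_i\|y_j^i\|^2$, we have $\sum_i\alpha_i-\sum_j\varphi_j(\|y_j\|)\ge\mathcal V(M)$.

If some $\alpha_i$ is negative, setting all dual vectors with that index to zero preserves these properties. So we may assume that every $\alpha_i\ge0$.

**Stopping.** Consider the $T+J+1$ families $(\gamma_s^i)_i$, $(y_j^i)_i$, and $(x_i)_i$. For any family $(q_i)$ in a Hilbert space, Pinelis (1994, Theorem 3.5) gives
$$\mathbb P\Big(\max_k\Big\|\sum_{i\le k}\sigma_iq_i\Big\|>(\Lambda-1)\Big(\sum_i\|q_i\|^2\Big)^{1/2}\Big)\le2e^{-(\Lambda-1)^2/2}=\frac1{2(T+J+1)}.$$
Let $\varepsilon_i=\sigma_i$ if no family has crossed its threshold before step $i$, and let $\varepsilon_i=0$ otherwise. The $\varepsilon_i$ are martingale differences with $\mathbb E\varepsilon_i^2\ge1/2$. Each family always satisfies $\|\sum_i\varepsilon_iq_i\|\le\Lambda(\sum_i\|q_i\|^2)^{1/2}$.

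**The adversary.** Let $\delta=1/(2\Lambda^3)$, and set
$$g_s=\delta\sum_i\varepsilon_i\gamma_s^i,\qquad Y_j=\delta\sum_i\varepsilon_iy_j^i,\qquad\theta=\frac1\Lambda\sum_i\varepsilon_ix_i.$$
Then $\|g_s\|\le G$ and $\|\theta\|\le M$. For the losses $f_s=\langle g_s,\cdot\rangle$, the Fenchel–Young inequality gives
$$R_T(\Phi\theta)\ge\delta\sum_i\varepsilon_i\langle b^i,w\rangle-\sum_s\langle g_s,Z_s\Phi\theta\rangle-\sum_j\varphi_j(\|Y_j\|).$$
By properties 1 and 2, $\langle b^i,w\rangle$ depends only on signs that precede $\sigma_i$. So the first term has mean zero. The second term has mean $\frac\delta\Lambda\sum_i\alpha_i\mathbb E\varepsilon_i^2\ge\frac1{4\Lambda^4}\sum_i\alpha_i$. Finally, $\varphi_j(\|Y_j\|)\le(\delta\Lambda)^2\varphi_j(\|y_j\|)=\frac1{4\Lambda^4}\varphi_j(\|y_j\|)$. Property 3 completes the proof. ∎

## B Omitted Details from Section 4

**Lemma B.1.** *For $M>0$ and $\alpha\ge1$, we have $0<\alpha\mathcal V(M)\le\mathcal V(\alpha M)\le\alpha^2\mathcal V(M)$.*

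*Proof.* Since $E_t(v;\omega)\ge\|Z_tv\|^2/\eta_t$, we have $\mathcal V(M)\ge GM\max_t\|Z_t\Phi\|_{\rm op}>0$. The last inequality follows from $a\ge0$. For the middle one, $\omega/\alpha$ is a weight vector with $a(\omega/\alpha)\le a(\omega)/\alpha$ and $\kappa(\omega/\alpha)=\alpha\kappa(\omega)$. Hence $\mathcal V(M)\le\mathcal V(\alpha M)/\alpha$. ∎

*Proof of Theorem 4.1.* By Lemma B.1, $2v_k\le v_{k+1}\le4v_k$. Let $k^*$ be the final active index. Let $S_k$ be the set of rounds whose feedback arrives while $\mathcal A_k$ is active. These sets partition $[T]$.

**A continuation argument.** Consider a moment at which $\mathcal A_k$ is active or has just retired. Suppose it has received scaled true feedback for the rounds in $S$, and that its counter equals $W$. Fix $u$ with $\|u\|_\Phi\le M_k$. Imagine sending it $G\operatorname{dir}(Z_s(\tilde w-u))$ for every remaining round $s$, where $\tilde w$ denotes the decisions that result. Then (2) gives
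$$-\frac1c\sum_{s\in S}\langle g_s,Z_su\rangle+G\sum_{s\text{ remaining}}\|Z_s(\tilde w-u)\|+C(\tilde w)\le v_k+W.\tag{4}$$
We use this inequality three times.

First, take $u=0$ just before a batch of feedback arrives, when $W<8v_k$. The rounds in the batch have already been played, so $Z_s\tilde w=Z_sw^k$ for them. The batch therefore raises the counter by at most $9v_k/c$. Its final value satisfies $W_k\le9v_k$.

Second, take $u=0$ at retirement, or at the end of the game if $k=k^*$. The imagined feedback is then the actual feedback. Let $U_k$ be the sum of $G\|Z_sw^k\|$ over the rounds whose feedback arrives after retirement. We obtain
$$0\le U_k+C(w^k)\le v_k+W_k\le10v_k.\tag{5}$$

Third, take $S=S_k$ and drop the nonnegative terms in (4). By homogeneity, every comparator $u$ satisfies
$$-\sum_{s\in S_k}\langle g_s,Z_su\rangle\le10c\,\|u\|_\Phi\frac{v_k}{M_k}.\tag{6}$$

**The learner's total cost.** Each map $w\mapsto\|D_jw\|^{p_j/2}$ is subadditive. By Minkowski's inequality, so is $\sqrt C$. Hence (5) gives
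$$C(w)\le\frac{10v_{k^*}}{(1-2^{-1/2})^2}\le117v_{k^*},\qquad\sum_kU_k\le20v_{k^*}.$$
If the feedback of round $s$ arrives before $\mathcal A_k$ is activated, then $Z_sw^k=0$. Therefore
$$\sum_s\langle g_s,Z_sw\rangle+C(w)\le-c\sum_{k\le k^*}W_k+137v_{k^*}.$$
By (5), $W_{k^*}\ge-v_{k^*}$, and each retired learner has $W_k\ge8v_k$. If $k^*\ge1$, then $\sum_kW_k\ge8v_{k^*-1}-v_{k^*}\ge v_{k^*}$. Since $c=300$, both when $k^*\ge1$ and when $k^*=0$ the right side is at most $2cv_0-\frac c2v_{k^*}$.

**Conclusion.** Adding (6) over $k$ yields
$$R_T(u)\le2cv_0-\frac c2v_{k^*}+10c\,\|u\|_\Phi\sum_{k\le k^*}\frac{v_k}{M_k}.$$
The indices with $M_k>40\|u\|_\Phi$ contribute at most $\frac c4\sum_{k\le k^*}v_k\le\frac c2v_{k^*}$. This proves the first bound.

There are $\mathcal O(\log(2+\|u\|_\Phi/\epsilon))$ remaining indices. By Lemma B.1, each satisfies $\|u\|_\Phi\mathcal V(M_k)/M_k\le40\mathcal V(\|u\|_\Phi)$, which gives the second bound. The last claim follows by summing the geometric series $\sum_kM_k^{q-1}$. ∎

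## C Omitted Details from Section 5

### C.1 Dynamic Regret with Superlinear Movement Costs

*Proof of Theorem 5.1.* The columns of $\Phi$ are the indicators of the dyadic intervals, intersected with $[T]$. They form $L=\lceil\log_2T\rceil+1$ levels.

**The comparator norm.** Give the root the coefficient $u_1$. Give an interval $I$ with parent $I'$ the coefficient $u_{\min I}-u_{\min I'}$. These coefficients represent $u$. On each level below the root, their norms are at most $2M$ and sum to at most $P_T$. Thus
$$\|u\|_\Phi^2\le M^2+2LMP_T.\tag{7}$$

**Ramps.** Fix $\omega$, and let $\kappa=\max_tE_t(\mathbf 1;\omega)$. The movement part of $E_t$ has the form $\sum_s\mu_s(h_s-h_{s-1})^2$ with $\mu_s\ge0$; call it the *energy* of $h$. Call $\sum_{s\in I}1/\eta_s$ the *mass* of a set $I$. The set $[t]\setminus o_t$ has mass at most $\kappa$, and hence so does each single round.

Let $[t_1,t_2]$, with $t_1\ge2$, have mass at least $4\kappa$. The minimizer $h$ for $E_{t_1-1}(\mathbf 1;\omega)$ must satisfy $h_s\ge1/2$ at some $s\in[t_1,t_2]$. Clip $2h$ to $[0,1]$ up to round $s$, and continue with the value $1$. This gives a *ramp* that is $0$ before $t_1$, is $1$ from $t_2$ on, and has energy at most $4\kappa$.

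**Bumps.** For an interval $I\subseteq[2,T]$ of mass at most $10\kappa$, set $h^I=0$. Otherwise, take the shortest prefix and the shortest suffix of $I$ with mass at least $4\kappa$. Each has mass at most $5\kappa$, so they are disjoint. Let $h^I$ be the ramp of the prefix minus the ramp of the suffix. In both cases, $h^I$ and its increments are supported in $I$, and
$$\sum_{s\in I}\frac{(1-h_s^I)^2}{\eta_s}+\text{energy}(h^I)\le18\kappa.$$

**The execution cost.** Let $v=\sum_Ix_I\mathbf 1_I$ use the intervals of one level. The plan $h=\sum_Ix_Ih^{I\cap(t,T]}$ shows that
$$E_t(v;\omega)\le\kappa\max_Ix_I^2+18\kappa\sum_Ix_I^2\le19\kappa\sum_Ix_I^2.$$
Since $\sqrt{E_t(\cdot;\omega)}$ is a seminorm, summing over the levels and applying Cauchy–Schwarz gives $E_t(\Phi x;\omega)\le19L\kappa\|x\|^2$. Hence $\mathcal V(R)\le\mathcal V_{\rm st}(\sqrt{19L}\,R)$ for all $R>0$. The first claim now follows from (7), Theorem 4.1, and Lemma B.1.

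By Theorem 3.1(b), any dimension-free regret bound is an upper bound on $\mathcal V_{\rm st}$. Gradient descent with step size $\gamma$ gives
$$\mathcal V_{\rm st}(R)\le\frac{R^2}{2\gamma}+\frac{\gamma G^2T}2+(\gamma G)^p\sum_t\lambda_t.$$
For the second claim, let $\gamma$ be the smaller of $R/(G\sqrt T)$ and $(R^2/(G^p\sum_t\lambda_t))^{1/(p+1)}$. ∎

### C.2 Transient Market Impact

*Proof of Theorem 5.2.* Taking second differences of $K$, we can write $K'(i)=\sum_{m=1}^{T-1}c_m(m-i)_+$ with $c_m\ge0$. Extend $h\in\mathbb R^T$ by $0$ on the left and by $h_T$ on the right. Then
$$C(h)=K(T-1)h_T^2+\sum_mc_mN_m(h),\qquad N_m(h)=\sum_{s\in\mathbb Z}(h_s-h_{s-m})^2.$$
In particular, $C(w)=\|D_1w\|^2$ for some matrix $D_1$, and its weight satisfies $\rho\le1/2$.

**Upper bound.** Playing zero gives $\mathcal V(M)\le GMT$. Next, take constant $\eta$, $\rho=1/2$, and the plan $h_s=\min\{(s-t)_+/b,1\}$. It satisfies $\sum_{s\ge t}(1-h_s)^2\le b$ and $C(h)\le\frac2b\sum_{i<b}K(i)$. Optimizing $\eta$ gives
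$$\mathcal V(M)\le GM\sqrt{bT}+\frac{2M^2}b\sum_{i<b}K(i).$$

**Lower bound.** Fix $\omega$, and let $U=a(\omega)+\frac{M^2}2\kappa(\omega)$. Since $\kappa(\omega)\ge1/\eta_s$ for all $s$, we have $U\ge GM\sqrt T$. Set $b=\lceil256U^2/(G^2M^2T)\rceil$, so that $GM\sqrt{bT}\le17U$. If $b>T/2$, then $GMT\le25U$ and we are done. Assume that $b\le T/2$.

Let $\bar\eta=4U/(G^2T)$, so that $\sum_s\eta_s\le\bar\eta T/2$. There is a round $t\le\lceil T/2\rceil$ such that every window starting at $t$ has average weight at most $\bar\eta$. Otherwise, we could cover the first $\lceil T/2\rceil$ rounds greedily by disjoint windows of larger average, which would exceed the total.

Let $h$ be the minimizer for $E_t(\mathbf 1;\omega)\le2U/M^2$. The number of rounds $s\ge t$ with $\eta_s\le2\bar\eta$ and $h_s<1/2$ is at most $16\bar\eta U/M^2\le b/4$. In any window starting at $t$, at least half of the rounds have $\eta_s\le2\bar\eta$. Therefore
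$$\sum_{s=t}^{t+l-1}h_s^2\ge\frac l{16}\qquad\text{for }b\le l\le\lceil T/2\rceil.\tag{8}$$

We now bound $N_m(h)$, using that $h_s=0$ for $s\le t$.

- If $m>b$, apply (8) with $l=\min\{m,\lceil T/2\rceil\}$. In this window $h_{s-m}=0$, so $N_m(h)\ge m/32$.
- If $m\le b$, apply (8) with $l=b$. In this window, $h$ is a sum of $\lceil b/m\rceil\le2b/m$ shifts of the sequence $(h_s-h_{s-m})_s$. The triangle inequality gives $N_m(h)\ge m^2/(64b)$.

In both cases $64N_m(h)\ge\min\{m,m^2/b\}\ge\frac1b\sum_{i<b}(m-i)_+$. Since $\kappa(\omega)\ge2C(h)$, it follows that
$$U\ge M^2C(h)\ge\frac{M^2}{64b}\sum_{i<b}K'(i).$$
Together with $GM\sqrt{bT}\le17U$, this gives $\mathcal U(K')\le81U$.

**Power laws.** For $b\le T/2$, the averages of $K$ and of $K'$ over $i<b$ are both $\Theta_\beta(\lambda b^{-\beta})$. For $b>T/2$, the term $GM\sqrt{bT}$ is already of order $GMT$. Minimizing $GM\sqrt{bT}+\lambda M^2b^{-\beta}$ gives the stated rate. ∎

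### C.3 Online Control

*Proof of Theorem 5.3.* Fix the realized disturbances. We apply Lemma 3.2 with $e_s=z_s-z_s^\theta$, $Q=0$, $\eta_s=\eta$, and no delays.

The sequence $(e_s)$ is a disturbance-free trajectory with zero initial state. By choosing its future inputs, the learner can give $(e_s)$ any future inputs. Writing $\ell_t(\theta)=\sum_{s<t}(\langle g_s,z_s-z_s^\theta\rangle-\frac\eta2\|g_s\|^2)$, we get
$$F_t(\theta)=\ell_t(\theta)+\frac1{2\eta}\min_w\|(x_t,w)-z_t^\theta\|_t^2,\qquad F_t^+(\theta)=\ell_t(\theta)+\frac1{2\eta}\|z_t-z_t^\theta\|_t^2.$$
In particular $F_1=0$. Neither function involves future disturbances, so Algorithm 1 is the causal rule (3). The maximizers exist because $\Theta$ is compact. If $\psi\ge0$ and each $F_t^+-\psi$ is concave, then Lemma 3.2 and convexity of the costs bound the regret by $\psi(\theta)+\eta\Gamma^2/2$.

**Upper bound in (a).** Take $\psi(\theta)=r^2\|\theta\|^2/(2\eta)$. Concavity holds by the definition of $r$. The choice $\eta=r/\Gamma$ gives regret at most $r\Gamma$.

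**Part (b).** Take $\psi(\theta)=\frac{\Delta^2}{4\eta}\sum_i\theta_i\log(N\theta_i)$. For $\theta$ in the relative interior of the simplex and $\sum_iv_i=0$,
$$\Big\|\sum_iv_iz_t^i\Big\|_t^2\le\frac{\Delta^2}4\|v\|_1^2\le\frac{\Delta^2}4\sum_i\frac{v_i^2}{\theta_i}.$$
So $F_t^+-\psi$ is concave. The regret is at most $\frac{\Delta^2\log N}{4\eta}+\frac{\eta\Gamma^2}2$, and optimizing $\eta$ proves the claim.

**Lower bound in (a).** Fix a disturbance sequence, a round $t$, and $\theta\in\Theta$ with $y=z_t^\theta-z_t^0\ne0$. Let $(y_s)_{s\ge t}$ be the trajectory attaining $\|y\|_t$. By optimality, it is orthogonal to every disturbance-free trajectory whose state and input vanish at round $t$. Hence every disturbance-free trajectory $(e_s)_{s\ge t}$ satisfies
$$\sum_{s\ge t}\langle y_s,e_s\rangle=\langle y,e_t\rangle_t,$$
where $\langle\cdot,\cdot\rangle_t$ is the inner product of the LQR norm.

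Draw a uniform sign $\sigma$. Set $f_s=0$ for $s<t$, and $f_s(z)=-\sigma\Gamma\langle y_s,z\rangle/\|y\|_t$ for $s\ge t$. The squared Lipschitz constants sum to $\Gamma^2$. The regret against the policy $\sigma\theta$ equals
$$-\frac{\sigma\Gamma}{\|y\|_t}\langle y,\,z_t-z_t^0-\sigma y\rangle_t=\Gamma\|y\|_t-\frac{\sigma\Gamma}{\|y\|_t}\langle y,\,z_t-z_t^0\rangle_t.$$
The learner chooses $z_t$ before learning anything about $\sigma$, so the average over $\sigma$ is $\Gamma\|y\|_t$. Taking the supremum over the disturbances, $t$, and $\theta$ gives $r\Gamma$. ∎
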